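\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{Prior Weight and Dimension in Bayesian Bandits\\ with Multiparameter Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-parameter exponential family with a conjugate prior, a bandit arm loses value as its prior weight grows and its prior mean stays fixed. We ask what remains of this principle when the family has $d$ parameters, and obtain two answers. (i) In every regular family, raising the prior weight multiplies the long-run advantage of the arm over a known arm with the same mean by at most $d$, and this constant is best possible. The learning bonus in the Gittins index can also grow by a factor of order $d$, at any prior weight. (ii) On a finite sample space, the principle holds for all linear payoffs only if the convex hull of the sample space is a simple polytope and the base measure is log-affine on its vertices. For binary sufficient statistics it holds if and only if the observation consists of independent multinomial blocks. For hierarchical log-linear models we also show that the conjugate priors decrease in the convex order exactly when the model is decomposable. Thus a less dispersed conjugate prior can give a more valuable arm.
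\end{abstract}

\section{Introduction}
An experimenter has two arms and pulls one of them at each of $n$ stages. The pull at stage $t$ yields a vector $Z_t\in\mathbf{R}^d$ and a payoff $a_t\cdot Z_t$, where $a_1,\ldots,a_n\in\mathbf{R}^d$ are known. In a clinical trial, for instance, $Z_t$ may record several responses and side effects, and $a_t$ their importance to the $t$th patient. The value of the bandit is the largest expected total payoff. When $a_t=\beta_t r$ for a fixed vector $r$ and numbers $\beta_t\geq 0$, this is the classical problem of Berry and Fristedt (1985), with reward $r\cdot Z_t$ and discount sequence $(\beta_t)$. We call this the scalar case.

A basic principle of such problems is that, with the immediate payoff held fixed, uncertainty about an arm is an asset. Gittins and Wang (1992) proved this for the Gittins indices of Bernoulli and normal arms; see also Yao (2006). Yu (2011a) showed that the value decreases in the weight of a conjugate prior for every one-parameter exponential family and every discount sequence. Yu (2011b) proved the same for Dirichlet priors, and hence for multinomial arms, by a separate argument. Letac and Piccioni (2018) showed that Dirichlet means decrease in the convex order as the weight grows. Bayraktar and Wang (2026) removed conjugacy from the underlying comparison of posterior means, again in one dimension.

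Both of Yu's settings, the second on a finite sample space, are instances of the conjugate priors of Diaconis and Ylvisaker (1979). Under these priors, in any dimension, the posterior mean is the weighted average of the prior mean and the observations. It is therefore natural to expect a single theorem covering all exponential families, including those with nuisance parameters or dependent responses. We know of no earlier result on this question.

We show that the principle survives in general only up to a factor of the dimension. In the scalar case, the long-run advantage of an arm over a known arm with the same mean can grow with the prior weight, and the supremum of the growth factor is exactly $d$ (Theorem~\ref{thm:dim}). We then study the families for which nothing is lost. On a finite sample space they must satisfy two restrictive geometric conditions (Theorem~\ref{thm:nec}). Among families with binary sufficient statistics, which include Ising models and all hierarchical log-linear models, they are precisely the products of multinomials (Theorem~\ref{thm:bin}). One of the obstructions is sequential in nature. It is present in decomposable log-linear models, although there the priors do decrease in the convex order (Theorem~\ref{thm:loglin}).

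Section~2 fixes the notation. Section~3 proves the sharp bound, and Section~4 applies it to break-even values and Gittins indices. Section~5 describes conjugate priors whose mean is close to a face of the sample polytope. This is used in Section~6 to derive the necessary conditions for exact monotonicity. Sections~7 and~8 treat binary statistics and log-linear models, and Section~9 lists what is left open.

\section{Preliminaries}
Let $\nu$ be a $\sigma$-finite measure on $\mathbf{R}^d$ whose support $S$ lies in no hyperplane, and let $P$ be the closed convex hull of $S$. Put $\psi(\theta)=\log\int e^{\theta\cdot x}\,{\rm d}\nu(x)$. We assume that the family is regular, that is, $\Theta=\{\psi<\infty\}$ is open and nonempty. Given $\theta$, the observations $X_1,X_2,\ldots$ from arm 1 are i.i.d.\ with $\nu$-density $e^{\theta\cdot x-\psi(\theta)}$ and mean $\mu=\nabla\psi(\theta)$. Define
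$$Z(\gamma,\tau)=\int_\Theta e^{\theta\cdot\gamma-\tau\psi(\theta)}\,{\rm d}\theta .$$
For $m$ in the interior of $P$ and $\tau>0$, the $(m,\tau)$ prior has density $e^{\tau(\theta\cdot m-\psi(\theta))}/Z(\tau m,\tau)$. We call $m$ the prior mean and $\tau$ the prior weight. By Diaconis and Ylvisaker (1979) this prior is proper, and with $\mathcal{F}_k=\sigma(X_1,\ldots,X_k)$,
\begin{equation}
\label{mean}
M_k\equiv E[\mu\,|\,\mathcal{F}_k]=\frac{\tau m+X_1+\cdots+X_k}{\tau+k},\qquad k\geq 0.
\end{equation}
The function $\psi(\theta)-\theta\cdot m$ tends to infinity as $|\theta|\to\infty$ and at the boundary of $\Theta$. The model is equivariant under affine changes of coordinates. Multiplying $\nu$ by the exponential of an affine function only translates $\theta$, and leaves the joint law of $\mu$ and the observations unchanged.

The successive observations from arm 2 may be any integrable $\mathbf{R}^d$-valued sequence independent of arm 1. With arm 2 and $a_1,\ldots,a_n$ fixed, we write $V(m,\tau)$ for the value. The family is called {\it monotone} if $V(m,\tau)$ is nonincreasing in $\tau$ for every $m$, every arm 2, every $n$ and all $a_1,\ldots,a_n$.

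In the scalar case, with $r\neq 0$, define the {\it learning premium}
$$\Pi(\tau)=E(r\cdot\mu-r\cdot m)^+ ,$$
where $\theta$ has the $(m,\tau)$ prior. Suppose that $\beta_1=\cdots=\beta_n=1$ and that arm 2 always pays $r\cdot m$. Then
\begin{equation}
\label{longrun}
\lim_{n\to\infty} V(m,\tau)/n=r\cdot m+\Pi(\tau).
\end{equation}
Indeed, a player who knew $\mu$ would earn the right side at each stage. Since $M_k\to\mu$ in $L^1$, the same limit is attained by pulling arm 1 for $\lfloor\sqrt n\rfloor$ stages and then keeping to the arm with the larger posterior mean.

\begin{lemma}
\label{lem:formula}
Choose coordinates so that $m=0$ and $r\cdot x$ is the first coordinate of $x$. Write $\theta=(u,\eta)\in\mathbf{R}\times\mathbf{R}^{d-1}$ and $\bar\psi(\eta)=\inf_u\psi(u,\eta)$. Then
\begin{equation}
\label{formula}
\Pi(\tau)=\frac{\int e^{-\tau\bar\psi(\eta)}\,{\rm d}\eta}{\tau\int e^{-\tau\psi(\theta)}\,{\rm d}\theta}.
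\end{equation}
\end{lemma}
\begin{proof}
Fix $\eta$ with $\bar\psi(\eta)<\infty$. The function $\psi(\cdot,\eta)$ is convex and smooth on an open interval and tends to infinity at both ends. Integrating from its minimizer to the right end gives $\int(\partial_u\psi)^+e^{-\tau\psi}\,{\rm d}u=e^{-\tau\bar\psi(\eta)}/\tau$. Now integrate over $\eta$.
\end{proof}

When $S$ is finite, $P$ is a polytope, and we use standard facts about its faces (Ziegler 1995). All faces are nonempty. A face $R$ {\it covers} a face $H$ if $R\supset H$ and $\dim R=\dim H+1$. The polytope is {\it simple} if each vertex lies in exactly $d$ facets. Restricting $\nu$ to a face gives an exponential family on the affine hull of that face, which we call the face family.

\section{Monotonicity up to the dimension}
Theorem~\ref{thm:dim} applies to all regular families, discrete or continuous. For $d=1$ it says that $\Pi$ is nonincreasing, which also follows from Yu (2011a).

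\begin{theorem}
\label{thm:dim}
\begin{enumerate}
\item For every $d$-parameter family, every $m$ and $r$, and all $\tau>0$ and $c\geq 1$,
\begin{equation}
\label{dbound}
\Pi(c\tau)\leq\frac{d}{1+(d-1)e^{-d(c-1)}}\,\Pi(\tau)\leq d\,\Pi(\tau).
\end{equation}
\item Fix $c>1$. The supremum of $\Pi(c\tau)/\Pi(\tau)$ over $\tau$, $m$, $r$ and $d$-parameter families with finite support is at least $d(1-c^{-1/2})^2$. Hence the constant $d$ in (\ref{dbound}) cannot be lowered.
\item If $\tau>0$ is fixed as well, the supremum is at least $(d-1)(1-c^{-1/2})^2$.
\end{enumerate}
\end{theorem}

The upper bound rests on the next lemma. Its proof uses homothetic copies of a convex set, in the manner of Rogers and Shephard (1958), together with a log-concavity property that appears in Fradelizi, Madiman and Wang (2016).

\begin{lemma}
\label{lem:concave}
Let $\mathcal{K}\subset\mathbf{R}^d$ be convex with nonempty interior. Let $t$ be a linear function such that $I(s)=\int_{\mathcal K}e^{-st(x)}\,{\rm d}x$ is finite for all $s>0$. Write $Q_s$ for the distribution with density $e^{-st}/I(s)$ on $\mathcal K$, and $E_s$ for its expectation. If $\chi\geq 0$ is concave on $\mathcal K$ and $c\geq 1$, then
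$$cE_c\chi\geq\frac{1+(d-1)e^{-d(c-1)}}{d}\,E_1\chi .$$
\end{lemma}
\begin{proof}
Let $b\in\mathcal K$ be the mean of $Q_1$. We have $s^dI(s)=\int_{s\mathcal K}e^{-t(x)}\,{\rm d}x$, and the set $\{(x,s):s>0,\ x\in s\mathcal K\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa 1973), so $g(s)=\log(s^dI(s))$ is concave. Also $g'(1)=d-t(b)$.

Put $\sigma_*=1-1/c$, and for $0\leq\sigma\leq\sigma_*$ let $\mathcal K_\sigma=\sigma b+(1-\sigma)\mathcal K\subset\mathcal K$. Since $c(1-\sigma)\geq 1$, concavity gives $g(c)-g(c(1-\sigma))\leq c\sigma g'(1)$. A change of variables then yields
\begin{equation}
\label{mass}
Q_c(\mathcal K_\sigma)=\exp\{-c\sigma t(b)+g(c(1-\sigma))-g(c)\}\geq e^{-cd\sigma}.
\end{equation}

On $\mathcal K_\sigma$ we have $\chi\geq\sigma\chi(b)$. A point $y\in\mathcal K_{\sigma_*}$ has the form $\sigma_*b+x(y)/c$ with $x(y)\in\mathcal K$, and satisfies $\chi(y)\geq\sigma_*\chi(b)+\chi(x(y))/c$. Thus, for all $y\in\mathcal K$,
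$$\chi(y)\geq\chi(b)\int_0^{\sigma_*}1\{y\in\mathcal K_\sigma\}\,{\rm d}\sigma+1\{y\in\mathcal K_{\sigma_*}\}\frac{\chi(x(y))}{c}.$$
If $y$ has distribution $Q_c$ conditioned on $\mathcal K_{\sigma_*}$, then $x(y)$ has distribution $Q_1$. Taking expectations and using (\ref{mass}), we get
$$cE_c\chi\geq\frac{1-e^{-d(c-1)}}{d}\,\chi(b)+e^{-d(c-1)}E_1\chi .$$
Finally, $\chi(b)\geq E_1\chi$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Part 1. In the coordinates of Lemma~\ref{lem:formula}, let $\mathcal K=\{(z,\eta):z>\bar\psi(\eta)\}\subset\mathbf{R}^d$. Let $\chi(z,\eta)$ be the length of the interval $\{u:\psi(u,\eta)<z\}$. Convexity of $\psi$ makes $\mathcal K$ convex and $\chi$ concave on $\mathcal K$. For $s>0$, Fubini's theorem gives
$$\int_{\mathcal K}e^{-sz}=\frac1s\int e^{-s\bar\psi},\qquad \int_{\mathcal K}\chi\, e^{-sz}=\frac1s\int e^{-s\psi}.$$
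Take $t(z,\eta)=\tau z$. By (\ref{formula}), $\Pi(c\tau)=1/(c\tau E_c\chi)$ for all $c>0$, and Lemma~\ref{lem:concave} gives (\ref{dbound}).

Part 2. Let $e_1,\ldots,e_d$ be the unit vectors. Let $\nu$ give mass $e^h$ to each of $\pm e_1$ and mass $1$ to each of $\pm e_2,\ldots,\pm e_d$. Take $m=0$, $r=e_1$ and $h=j/\tau$, and let $\tau\to0$ with $j>0$ fixed. In the variable $\vartheta=\tau\theta$, the function $\tau\psi$ is within $\tau\log(2d)$ of
$$\Psi(\vartheta)=\max\{j+|\vartheta_1|,|\vartheta_2|,\ldots,|\vartheta_d|\}.$$
For almost every $\vartheta$, the quantity $(r\cdot\mu)^+\in[0,1]$ tends to $1\{\Psi(\vartheta)=j+\vartheta_1\}$. The set $\{\Psi\leq z\}$ has volume $2^d(z-j)z^{d-1}$ for $z\geq j$. By dominated convergence,
$$\Pi(\tau)\to\frac{2^{d-1}\int_j^\infty z^{d-1}e^{-z}\,{\rm d}z}{2^d\int_j^\infty(z-j)z^{d-1}e^{-z}\,{\rm d}z}=\frac{1}{2\rho(j)},$$
where $\rho(j)=E[T-j\,|\,T>j]$ and $T\sim{\rm Gamma}(d,1)$. For the same families, $\Pi(c\tau)\to1/(2\rho(cj))$.

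Choose $j=d/\sqrt c$. Then $\rho(j)\geq ET-j=d(1-c^{-1/2})$. On $[cj,\infty)$ the logarithmic derivative of $z^{d-1}e^{-z}$ is at most $-(1-c^{-1/2})$, so $\rho(cj)\leq(1-c^{-1/2})^{-1}$. The limit of $\Pi(c\tau)/\Pi(\tau)$ is therefore at least $d(1-c^{-1/2})^2$, which tends to $d$ as $c\to\infty$.

Part 3. Assume $d\geq2$. Take a family from Part 2 in dimension $d-1$, with support $S_0$, cumulant function $\psi_0$ and premium $\Pi_0$. Move its base measure to $\{1\}\times S_0\subset\mathbf{R}^d$ and add a unit mass at the origin. The new cumulant function is $\log(1+e^\xi)$, where $\theta=(u,\eta)$ and $\xi=u+\psi_0(\eta)$. Its gradient is $\mu=(w,w\nabla\psi_0(\eta))$, where $w=e^\xi/(1+e^\xi)$.

Take $m=(\epsilon,0)$ with $0<\epsilon<1$. In the variables $(\xi,\eta)$ the prior density is proportional to
$$e^{\epsilon\tau\xi}(1+e^\xi)^{-\tau}\,e^{-\epsilon\tau\psi_0(\eta)}.$$
So $w$ has mean $\epsilon$ and is independent of $\eta$, which has the old prior with weight $\epsilon\tau$. Keeping the old reward coordinate, we get $\Pi(\tau)=\epsilon\Pi_0(\epsilon\tau)$ for every $\tau$. Choose $\epsilon$ so that $\epsilon\tau$ is the small weight used in Part 2.
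\end{proof}

{\bf Remark.} Part 2 shows how a nuisance parameter reverses the principle. The reward is nonzero only for outcomes of the first type. A diffuse prior spreads its mass over all $d$ types, while a heavier prior concentrates on the first type and still leaves the sign of the reward undecided.

\section{The one-armed case}
Consider the scalar case with a finite or infinite discount sequence. Put $B=\sum_t\beta_t$ and assume $0<\beta_1<B<\infty$. Define
$$\Lambda(\tau)=\sup_N\frac{E\sum_{t\leq N}\beta_t\, r\cdot X_t}{E\sum_{t\leq N}\beta_t},$$
where $N$ ranges over stopping times with values in $\{1,2,\ldots,\infty\}$. For uniform, geometric and other regular discount sequences, $\Lambda(\tau)$ is the break-even value of arm 1 against a known arm (Berry and Fristedt 1985, Chapter 5). For geometric discounting it is the Gittins index. When $d=1$ the break-even value is nonincreasing in $\tau$ (Yu 2011a). Corollary~\ref{cor:index} shows that in general the learning bonus $\Lambda(\tau)-r\cdot m$ can grow by a factor of order $d$, and by no more.

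\begin{corollary}
\label{cor:index}
Fix $\tau>0$, $c>1$ and the discount sequence. Then
$$\frac{\beta_1(1-c^{-1/2})^2}{B(c\tau+1)}\,(d-1)\ \leq\ \sup\frac{\Lambda(c\tau)-r\cdot m}{\Lambda(\tau)-r\cdot m}\ \leq\ \frac{B(\tau+1)}{\beta_1}\,d,$$
where the supremum is over $m$, $r$ and all $d$-parameter families.
\end{corollary}
\begin{proof}
We may assume $m=0$. By Theorem~\ref{thm:dim} it is enough to show that, for every $\tau$,
$$\frac{B-\beta_1}{B(\tau+1)}\,\Pi(\tau)\leq\Lambda(\tau)\leq\frac{B-\beta_1}{\beta_1}\,\Pi(\tau).$$
The denominator in the definition of $\Lambda$ lies between $\beta_1$ and $B$. The numerator equals $E\sum_{2\leq t\leq N}\beta_t\,r\cdot\mu$, which is at most $(B-\beta_1)\Pi(\tau)$. For the lower bound take $N=1$ if $r\cdot X_1\leq0$ and $N=\infty$ otherwise. By (\ref{mean}) the numerator is then $(B-\beta_1)E(r\cdot X_1)^+/(\tau+1)$, and $E(r\cdot X_1)^+\geq\Pi(\tau)$ by Jensen's inequality.
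\end{proof}

{\bf Remark.} Fix a geometric discount sequence and any two distinct prior weights. By Corollary~\ref{cor:index}, there are two arms from one family, with these weights and equal prior means, such that the better known arm has the larger Gittins index. It is therefore the optimal first pull (Gittins and Jones 1974). Yu (2011a), extending Berry (1972), conjectured the opposite preference for one-parameter families, and proved it for geometric discounting. With several parameters even that case fails.

\section{Priors near a face}
From now on $S$ is finite. Fix a face $H$ of $P$, place the origin at a point of the relative interior of $H$, and fix an interior point $m_0$ of $P$. We study the $(\epsilon m_0,\tau)$ prior as $\epsilon\to0$. Closely related asymptotics of $Z$ were used by Letac and Massam (2012) to study Bayes factors.

Each face $F\supset H$ spans a linear space $L_F$ of dimension $\dim F$. Put
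$$\psi_F(\theta)=\log\sum_{x\in S\cap F}\nu(x)e^{\theta\cdot x},\qquad Z_F(\gamma,\tau)=\int_{L_F}e^{\theta\cdot\gamma-\tau\psi_F(\theta)}\,{\rm d}\theta .$$
Lebesgue measure on a space of dimension zero is a unit mass. The face {\it generated} by $x_1,\ldots,x_k\in S$ is the smallest face containing $H$ and these points.

\begin{lemma}
\label{lem:face}
There are constants $\kappa_F>0$, not depending on $\tau$, with $\kappa_H=1$ and the following property. If $x_1,\ldots,x_k$ generate $F$ and $q=\dim F-\dim H$, then under the $(\epsilon m_0,\tau)$ prior,
$$\lim_{\epsilon\to0}\frac{\Pr(X_1=x_1,\ldots,X_k=x_k)}{(\epsilon\tau)^q}=\kappa_F\,\frac{Z_F(x_1+\cdots+x_k,\tau+k)}{Z_H(0,\tau)}\prod_{i=1}^k\nu(x_i)>0 .$$
In particular, the law of $(X_1,\ldots,X_k)$ converges to its law in the face family of $H$ under the $(0,\tau)$ prior.
\end{lemma}
\begin{proof}
Let $N_F=\{\vartheta\in L_F^\perp:\vartheta\cdot x\leq0\text{ for all }x\in P\}$. Suppose that $s>0$, that $\gamma/s$ is in the relative interior of $F$, and that $y$ is a positive multiple of $m_0$. We claim that
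\begin{equation}
\label{Zlimit}
\epsilon^{d-\dim F}Z(\gamma+\epsilon y,s)\to Z_F(\gamma,s)\int_{N_F}e^{\vartheta\cdot y}\,{\rm d}\vartheta\in(0,\infty).
\end{equation}
Substitute $\theta=\theta'+\vartheta/\epsilon$ with $\theta'\in L_F$ and $\vartheta\in L_F^\perp$. The left side becomes the integral of
$$\exp\{\theta'\cdot(\gamma+\epsilon y)+\vartheta\cdot y-s\psi(\theta'+\vartheta/\epsilon)\}.$$
Here $\psi(\theta'+\vartheta/\epsilon)$ tends to $\psi_F(\theta')$ if $\vartheta$ is interior to $N_F$ in $L_F^\perp$, and to infinity if $\vartheta\notin N_F$. So (\ref{Zlimit}) follows once the integrand is dominated.

Let $T_\epsilon$ act as the identity on $L_F$ and as multiplication by $1/\epsilon$ on $L_F^\perp$. Near $\gamma/s$, the polytope coincides with $L_F+C$, where $C$ is the cone generated by the projection of $P$ on $L_F^\perp$. The projection of $y$ is interior to $C$. Hence there is a $\delta>0$ such that, for all small $\epsilon$, the set $T_\epsilon P$ contains the ball of radius $\delta$ about $T_\epsilon(\gamma+\epsilon y)/s$. Since $\psi(\theta)-\max_{x\in P}\theta\cdot x$ is bounded, the integrand is at most a constant times $e^{-s\delta|\theta'+\vartheta|}$. This proves (\ref{Zlimit}).

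The probability in the lemma equals
$$\frac{Z(x_1+\cdots+x_k+\epsilon\tau m_0,\tau+k)}{Z(\epsilon\tau m_0,\tau)}\prod_i\nu(x_i).$$
The point $(x_1+\cdots+x_k)/(\tau+k)$ is a convex combination of $0,x_1,\ldots,x_k$ with positive coefficients, so it is in the relative interior of $F$. Apply (\ref{Zlimit}) with $y=\tau m_0$ to the numerator and the denominator, and note that the integral over $N_F$ is proportional to $\tau^{\dim F-d}$.
\end{proof}

For a finite horizon and a finite-valued arm 2, the value is a maximum of finitely many linear functions of the law of $(X_1,\ldots,X_n)$. So Lemma~\ref{lem:face} carries a strict inequality $V(m,c\tau)>V(m,\tau)$ from a face family to the whole family, with a nearby prior mean. The probabilities in Lemma~\ref{lem:face} are the moments of the random vector of cell probabilities, so the law of $\mu$ converges too.

The next lemma says that, over a long period, the data are more likely to leave $H$ when the prior weight is larger.

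\begin{lemma}
\label{lem:exit}
Let $R$ cover $H$. The probability that $X_1,\ldots,X_k$ generate $R$ is $\epsilon\,\pi_{R,k}(\tau)+o(\epsilon)$, where
$$\lim_{k\to\infty}\pi_{R,k}(\tau)/\log k=C_R\,\tau$$
and $C_R>0$ does not depend on $\tau$.
\end{lemma}
\begin{proof}
Let $v$ be the unit vector in $L_R$ that is orthogonal to $L_H$ and has $v\cdot x>0$ on $R\setminus H$. Write $\theta=\theta'+sv$ with $\theta'\in L_H$, and put
$$\xi=e^{\psi_R(\theta)-\psi_H(\theta')}-1=\sum_{x\in (S\cap R)\setminus H}\nu(x)e^{\theta'\cdot x-\psi_H(\theta')}e^{s\,v\cdot x}.$$
Summing Lemma~\ref{lem:face} over the sequences that generate $R$ gives
$$\pi_{R,k}(\tau)=\tau\kappa_R\,E\int_{-\infty}^\infty(1+\xi)^{-\tau}\left[1-(1+\xi)^{-k}\right]{\rm d}s,$$
where $\theta'$ has density $e^{-\tau\psi_H}/Z_H(0,\tau)$. Let $h>0$ be the smallest value of $v\cdot x$ in the sum. For fixed $\theta'$, the derivative ${\rm d}\log\xi/{\rm d}s$ is at least $h$, and it tends to $h$ as $\xi\to0$. Moreover,
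$$\int_0^\infty(1+\xi)^{-\tau}\left[1-(1+\xi)^{-k}\right]\frac{{\rm d}\xi}{\xi}=\sum_{i=0}^{k-1}\frac1{\tau+i}\sim\log k,$$
and for each $\delta>0$ the contribution of $\xi>\delta$ is bounded in $k$. Hence the integral over $s$, divided by $\log k$, tends to $1/h$ and is bounded uniformly in $\theta'$. The claim follows with $C_R=\kappa_R/h$.
\end{proof}

\section{Exact monotonicity}
Theorem~\ref{thm:nec} gives two necessary conditions. Both hold automatically when $P$ is a segment or a simplex, the two shapes treated by Yu (2011a, 2011b).

\begin{theorem}
\label{thm:nec}
If a family with finite support is monotone, then $P$ is simple and $\log\nu$ agrees with an affine function on the vertices of $P$.
\end{theorem}

We prove two more precise statements. The first needs only the scalar one-armed problem.

\begin{proposition}
\label{prop:weights}
Suppose that $\log\nu$ is not affine on the vertices of some two-dimensional face of $P$. Let $c>1$. For every sufficiently small $\tau$ there are a prior mean $m$ and a scalar bandit, with uniform discounting and a constant arm 2, such that $V(m,c\tau)>V(m,\tau)$.
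\end{proposition}
\begin{proof}
By Section~5 we may assume that $P$ is a polygon. Take the largest convex function on $P$ that equals $\log\nu$ at the vertices. It is piecewise affine but not affine, so two of its pieces meet along a diagonal. Subtract one of these two affine functions from $\log\nu$. Now $\log\nu$ is nonnegative at every vertex, positive at some vertex, and zero at both ends of the diagonal. Choose coordinates in which these ends are $(0,\pm1)$, and take $m=0$ and $r=(1,0)$.

Let $\Psi(\theta)=\max_{x\in P}\theta\cdot x$. The function $g=\psi-\Psi$ is bounded. For almost every $\vartheta$ the maximum defining $\Psi(\vartheta)$ is attained at a single vertex $x(\vartheta)$, and then $g(\vartheta/\tau)\to\log\nu(x(\vartheta))$ as $\tau\to0$. Each vertex occurs on a set of positive measure. By dominated convergence,
$$\tau^2\int e^{-\tau\psi(\theta)}\,{\rm d}\theta=\int e^{-\Psi(\vartheta)-\tau g(\vartheta/\tau)}\,{\rm d}\vartheta=C_0-C_1\tau+o(\tau),$$
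where $C_0=\int e^{-\Psi}>0$ and $C_1=\int e^{-\Psi(\vartheta)}\log\nu(x(\vartheta))\,{\rm d}\vartheta>0$.

Next let $\bar g(\eta)=\bar\psi(\eta)-|\eta|$. It is continuous, and it is nonnegative because $\nu(0,\pm1)=1$. A vector exposing the vertex $(0,1)$ has positive second coordinate, so it can be taken as $(u_0,1)$. Then $\psi(\eta u_0,\eta)-\eta\to0$ as $\eta\to\infty$. The vertex $(0,-1)$ is handled in the same way. Thus $\bar g$ is bounded and vanishes at $\pm\infty$, and
$$\tau\int e^{-\tau\bar\psi(\eta)}\,{\rm d}\eta=\int e^{-|\eta|-\tau\bar g(\eta/\tau)}\,{\rm d}\eta=2+o(\tau).$$
By (\ref{formula}), $\Pi(\tau)=2/C_0+2C_1\tau/C_0^2+o(\tau)$. Hence $\Pi(c\tau)>\Pi(\tau)$ for small $\tau$, and (\ref{longrun}) completes the proof.
\end{proof}

For example, consider two binary responses with unknown margins and a known odds ratio. By Proposition~\ref{prop:weights} this family is not monotone unless the odds ratio is one.

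The second statement applies to every base measure and every pair of prior weights.

\begin{proposition}
\label{prop:simple}
Suppose that $P$ is not simple. For all $\tau>0$ and $c>1$ there are a prior mean $m$ and a two-armed bandit such that $V(m,c\tau)>V(m,\tau)$. Arm 2 may be taken to return the same vector at every pull, this vector having two equally likely values.
\end{proposition}

The proof needs a fact about polytopes.

\begin{lemma}
\label{lem:geom}
If $P$ is not simple, then $d\geq3$ and there are a face $H$ and distinct facets $G_1,G_2\supset H$ with the following properties.
\begin{enumerate}
\item Some cover of $H$ lies in $G_1\cap G_2$.
\item Some cover $W$ of $H$ lies in neither $G_1$ nor $G_2$.
\item If $R\subset G_1\cap G_2$ covers $H$, then every cover of $R$ lies in $G_1$ or in $G_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a face $F$, let $C_F$ be the tangent cone of $P$ along $F$, modulo the directions of $F$. It is a pointed cone of dimension $d-\dim F$. Its facets correspond to the facets of $P$ containing $F$, and its extreme rays correspond to the covers of $F$. Some vertex has a cone that is not simplicial. Let $H$ be a face of largest dimension whose cone is not simplicial. Then $q=d-\dim H\geq3$, and $H$ has at least $q+1$ covers.

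Every cover $R$ of $H$ has a simplicial cone. So $R$ lies in exactly $q-1$ facets and has exactly $q-1$ covers, each being the intersection of all but one of these facets. This gives Property 3 for any two distinct facets.

Fix a cover $R$ of $H$. If another cover of $H$ lies in all but at most one of the facets containing $R$, then it lies in a cover of $R$. Each cover of $R$ has dimension $\dim H+2$, so it contains exactly one cover of $H$ besides $R$. This accounts for at most $q$ covers of $H$, including $R$. Some cover $W$ of $H$ therefore fails to lie in two of the facets containing $R$. Call these $G_1$ and $G_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Take $H,G_1,G_2,W$ from Lemma~\ref{lem:geom}, and use the coordinates of Section~5 with $m=\epsilon m_0$. Choose $f_1,f_2\in\mathbf{R}^d$ so that $0\leq f_i\cdot x\leq1$ on $P$, with $f_i\cdot x=0$ exactly on $G_i$. These vectors are linearly independent. Choose $f_3$ outside their span with $|f_3\cdot x|\leq1$ on $P$.

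{\it The bandit.} Let $k\geq1$, $n\geq k+2$ and $L>0$. Set
$$a_{k+1}=-\frac{f_1+f_2}{2},\qquad a_n=f_2-f_1,\qquad a_t=f_3\quad\text{for all other }t.$$
Arm 2 always returns a vector $Y$ such that $a_{k+1}\cdot Y=-\frac12-L$, $f_3\cdot Y=-3n$, and $a_n\cdot Y=\pm1$ with equal probabilities. No payoff exceeds $1$, and arm 1 always pays at least $-1$. So an optimal strategy pulls arm 1 at every stage other than $k+1$ and $n$. We compute the expected payoff from these two stages, given $\mathcal F_k$.

If arm 2 is pulled at stage $k+1$, then $Y$ becomes known. At stage $n$ it is optimal to pull arm 2 if $a_n\cdot Y=1$, and arm 1 otherwise. The two stages yield
$$-\tfrac12-L+\tfrac12+\tfrac12\,a_n\cdot M_k=\tfrac12\,a_n\cdot M_k-L .$$
If arm 1 is pulled at stage $k+1$, then arm 2 has expected payoff zero at stage $n$. The two stages yield
$$a_{k+1}\cdot M_k+E[(a_n\cdot M_{n-1})^+|\,\mathcal F_k]=\tfrac12\,a_n\cdot M_k-D,$$
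where
$$D=E[\min\{f_1\cdot M_{n-1},\,f_2\cdot M_{n-1}\}\,|\,\mathcal F_k]\geq0 .$$
Therefore
\begin{equation}
\label{value}
V(m,\tau)=(n-2)f_3\cdot m+\tfrac12\,a_n\cdot m-L+E(L-D)^+ ,
\end{equation}
and only the last term depends on the prior weight.

{\it Estimates of $D$.} By Jensen's inequality, $D$ is at least
$$D_\infty=E[\min\{f_1\cdot\mu,\,f_2\cdot\mu\}\,|\,\mathcal F_k],$$
which does not depend on $n$. Fix the first $k$ observations, let $F$ be the face they generate, and let $\epsilon\to0$. There are four cases.

Case (i): $F=H$. Choose $w\in (S\cap W)\setminus H$. Since $W\cap G_i=H$, both $f_i\cdot w$ are positive. Also $f_i\cdot\mu\geq(f_i\cdot w)\Pr(X_{k+1}=w\,|\,\theta)$. Thus
$$D_\infty\geq\min\{f_1\cdot w,\,f_2\cdot w\}\Pr(X_{k+1}=w\,|\,\mathcal F_k),$$
and Lemma~\ref{lem:face} gives $\liminf D_\infty/\epsilon>0$.

Case (ii): $F\not\subset G_1\cap G_2$. Suppose, say, that some observation is outside $G_2$. Then $f_2\cdot M_k$ stays bounded away from zero. Using $\min\{x,y\}\geq xy$ on $[0,1]^2$ and then (\ref{mean}),
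\begin{align*}
D_\infty\geq E[(f_1\cdot\mu)(f_2\cdot\mu)\,|\,\mathcal F_k]&=E[(f_1\cdot M_{k+1})(f_2\cdot X_{k+1})\,|\,\mathcal F_k]\\
&\geq\frac{\epsilon\tau\,f_1\cdot m_0}{\tau+k+1}\,f_2\cdot M_k .
\end{align*}
Again $\liminf D_\infty/\epsilon>0$.

Case (iii): $F\subset G_1\cap G_2$ and $\dim F\geq\dim H+2$. This case has probability $O(\epsilon^2)$ by Lemma~\ref{lem:face}.

Case (iv): $F\subset G_1\cap G_2$ and $F$ covers $H$. If $X_1,\ldots,X_{n-1}$ all lie in $G_1$, or all lie in $G_2$, then the minimum in the definition of $D$ is at most $\epsilon\tau/(\tau+n-1)$. Otherwise, by Property 3 of Lemma~\ref{lem:geom}, they generate a face of dimension at least $\dim F+2$. By Lemma~\ref{lem:face} this has conditional probability $O(\epsilon^2)$. Hence
$$D\leq\frac{\epsilon\tau}{\tau+n-1}+O(\epsilon^2).$$
Case (iv) has probability $\epsilon\pi_k(\tau)+o(\epsilon)$, where $\pi_k$ is the sum of $\pi_{R,k}$ over the covers $R$ of $H$ in $G_1\cap G_2$. There is at least one such cover.

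{\it Choice of constants.} The same estimates hold with $c\tau$ in place of $\tau$. By Lemma~\ref{lem:exit}, $\pi_k(c\tau)/\pi_k(\tau)\to c$, so we can fix $k$ with $\pi_k(c\tau)>\pi_k(\tau)$. There are finitely many sequences of length $k$. So we can fix $\ell>0$ such that, for both weights and all small $\epsilon$, we have $D_\infty\geq\ell\epsilon$ in Cases (i) and (ii). Then fix $n$ so large that
\begin{equation}
\label{choice}
\left(\ell-\frac{c\tau}{c\tau+n-1}\right)\pi_k(c\tau)>\ell\,\pi_k(\tau).
\end{equation}
Put $L=\ell\epsilon$. Cases (i) and (ii) contribute nothing to $E(L-D)^+$, and Case (iii) contributes $O(\epsilon^3)$. With weight $\tau$, the upper limit of $\epsilon^{-2}E(L-D)^+$ is therefore at most the right side of (\ref{choice}). With weight $c\tau$, its lower limit is at least the left side. By (\ref{value}), $V(m,c\tau)>V(m,\tau)$ for small $\epsilon$.
\end{proof}

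{\bf Remark.} In this bandit the player may buy insurance, at price $L$, against the data leaving both $G_1$ and $G_2$. While the data remain in $H$, one rare observation can bring this about. Once they have entered a cover of $H$ inside $G_1\cap G_2$, the risk is of second order and the insurance can be declined. The heavier prior makes this useful observation more likely.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Proposition~\ref{prop:simple}, $P$ is simple. By Proposition~\ref{prop:weights}, $\log\nu$ is affine on the vertices of each two-dimensional face. Let $\lambda$ be the affine function that agrees with $\log\nu$ at one chosen vertex and its $d$ neighbors. Call a vertex good if $\lambda=\log\nu$ at that vertex and all its neighbors.

Let $x$ be good, let $x'$ be a neighbor of $x$, and let $x''\neq x$ be a neighbor of $x'$. Since $P$ is simple, $x,x',x''$ lie in a two-dimensional face. This face contains $x$ and two of its neighbors, so $\lambda=\log\nu$ at all its vertices, including $x''$. Thus $x'$ is good. The graph of $P$ is connected, so every vertex is good.
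\end{proof}

\section{Bandits with binary statistics}
When each coordinate of the observation is an indicator, the conditions of Theorem~\ref{thm:nec} are also sufficient. We call a family a {\it product of multinomials} if the coordinates can be divided into blocks so that $\nu$ is a product measure whose factors have affinely independent supports. The blocks are then independent given $\theta$, and each has an unrestricted positive probability vector. Under the $(m,\tau)$ prior these vectors are independent Dirichlet vectors, with parameters proportional to $\tau$.

\begin{theorem}
\label{thm:bin}
A family with $S\subset\{0,1\}^d$ is monotone if and only if it is a product of multinomials.
\end{theorem}

For a single block and scalar payoffs, sufficiency is due to Yu (2011b). To handle products and vector payoffs we use a coupling. It follows from standard beta--gamma algebra, and we claim no novelty for it. The convex ordering that it implies is a case of the theorem of Letac and Piccioni (2018).

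\begin{lemma}
\label{lem:dir}
Let $\alpha$ be a positive vector with sum $\tau$, and let $c>1$. Let $p\sim{\rm Dir}(\alpha)$, $q\sim{\rm Dir}((c-1)\alpha)$ and $U\sim{\rm Beta}(\tau+1,(c-1)\tau)$ be independent. Then $\tilde p=Up+(1-U)q$ has the ${\rm Dir}(c\alpha)$ distribution, and $E[p\,|\,\tilde p]=\tilde p$.
\end{lemma}
\begin{proof}
Write $E_0$ for expectation when $U$ is instead ${\rm Beta}(\tau,(c-1)\tau)$. Then $E[\,\cdot\,]=E_0[cU\,\cdot\,]$. Under $E_0$ the vector $(Up,(1-U)q)$ is ${\rm Dir}(\alpha,(c-1)\alpha)$. So $\tilde p$ is ${\rm Dir}(c\alpha)$, and each ratio $Up_i/\tilde p_i$ is independent of $\tilde p$ and has mean $1/c$. For bounded $\phi$ this gives
$$E[p_i\phi(\tilde p)]=E_0[cUp_i\phi(\tilde p)]=E_0[\tilde p_i\phi(\tilde p)].$$
Summing over $i$ shows that $\tilde p$ has the same law under $E$ and $E_0$. The display then gives the conditional mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
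Suppose the family is monotone. Every point of $S$ is a vertex of $P$, and $P$ is simple by Theorem~\ref{thm:nec}. Kaibel and Wolff (2000) proved that a simple polytope with vertices in $\{0,1\}^d$ is a Cartesian product of simplices with $0/1$ vertices. So $S$ is a product of affinely independent sets. By Theorem~\ref{thm:nec}, $\log\nu$ is affine on $S$, so $\nu$ is a product measure.

Conversely, suppose arm 1 is a product of multinomials with the $(m,\tau)$ prior, and let $c>1$. Before play begins, draw $q$ and $U$ as in Lemma~\ref{lem:dir}, independently for each block. At each pull of arm 1, form a modified observation: independently for each block, keep the observed value with probability $U$, and otherwise replace it by a draw from $q$. Given all the variables $p,q,U$, the modified observations are i.i.d., with independent blocks distributed according to the vectors $\tilde p$. They therefore have the law of an arm with the $(m,c\tau)$ prior. Let $\tilde\mu$ be their conditional mean.

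Apply an optimal strategy for the $(m,c\tau)$ bandit to the modified observations. Let $J_t$ indicate that it pulls arm 1 at stage $t$. Given the vectors $\tilde p$, the indicator $J_t$ is independent of $\mu$, and $\mu$ has mean $\tilde\mu$ by Lemma~\ref{lem:dir}. The actual expected payoff from arm 1 at stage $t$ is thus $E[J_t\,a_t\cdot\mu]=E[J_t\,a_t\cdot\tilde\mu]$. Payoffs from arm 2 are unchanged. This randomized strategy earns $V(m,c\tau)$, and so $V(m,\tau)\geq V(m,c\tau)$.
\end{proof}

\section{Log-linear bandits}
Consider finitely many categorical variables, each with at least two levels. A hierarchical log-linear model is specified by its generators. These are sets of variables, none contained in another, whose union contains every variable. The base measure is counting measure on the cells. The sufficient statistic consists of the indicators of the cells of the marginal tables of the generators, with redundant coordinates deleted. The interaction graph joins two variables when they share a generator. The model is {\it decomposable} if this graph is chordal and the generators are its maximal cliques.

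We say that {\it the priors decrease in the convex order} if $E\phi(\mu)$ is nonincreasing in $\tau$ for every $m$ and every convex $\phi$ on $\mathbf{R}^d$. This is the counterpart of monotonicity for a player who will be told $\mu$ before acting. Theorem~\ref{thm:loglin} shows that the two properties are different.

\begin{theorem}
\label{thm:loglin}
\begin{enumerate}
\item A hierarchical log-linear model is monotone if and only if its generators are pairwise disjoint.
\item Its priors decrease in the convex order if and only if it is decomposable.
\end{enumerate}
\end{theorem}

The smallest model with the second property but not the first has three binary variables, two of them conditionally independent given the third.

For $k\geq3$, let $\mathcal N_k$ be the model on $k$ binary variables whose generators are all sets of $k-1$ variables. This is the model of no $k$-way interaction.

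\begin{lemma}
\label{lem:minor}
Every non-decomposable model has a face family equal to $\mathcal N_k$ for some $k\geq3$.
\end{lemma}
\begin{proof}
The zero set of a nonnegative affine function of the statistic is a face. So we obtain a face by restricting some variables to two levels and fixing the others. We also obtain a face by requiring two adjacent binary variables to be equal.

If some complete set of the graph lies in no generator, take a minimal such set. It has $k\geq3$ elements, and restricting to it gives $\mathcal N_k$. Otherwise the graph has a chordless cycle $v_1,\ldots,v_l$ with $l\geq4$. Restricting to this cycle and requiring $v_3=\cdots=v_l$ gives $\mathcal N_3$.
\end{proof}

\begin{lemma}
\label{lem:nok}
For $k\geq3$, the priors of $\mathcal N_k$ do not decrease in the convex order.
\end{lemma}
\begin{proof}
Put $N=2^{k-1}\geq4$. Let $p_1,\ldots,p_N$ and $q_1,\ldots,q_N$ be the probabilities of the cells of even and odd parity. The model is $\prod p_i=\prod q_i$, and $d=2N-2$. Each difference $q_1-q_i$ is an affine function of $\mu$, because its coefficient vector is orthogonal to the parity contrast. So
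$$\phi(\mu)=\max_i(q_1-q_i)=q_1-\min_iq_i$$
is convex. Let $\bar x$ be the average of the $2N$ points of $S$. Then $\min_iq_i\leq\prod(p_iq_i)^{1/(2N)}=e^{\theta\cdot\bar x-\psi(\theta)}$. As $\tau\to0$, the quantity $Z(\tau m+\bar x,\tau+1)$ stays bounded, while $Z(\tau m,\tau)$ is at least a positive constant times $\tau^{-d}$. Hence
\begin{equation}
\label{phi}
E\phi(\mu)=Eq_1+O(\tau^6).
\end{equation}

We now expand $Eq_1$. For positive vectors $\alpha,\alpha'$, the density proportional to $\prod p_i^{\alpha_i}q_i^{\alpha_i'}$ in $\theta$ is a conjugate prior with weight $\tau=\sum(\alpha_i+\alpha_i')$. Write $Z$ for its normalizing constant. Integrate $\prod\exp(\alpha_iu_i-e^{u_i}+\alpha_i'v_i-e^{v_i})$ over the hyperplane $\sum u_i=\sum v_i$ in two ways: along the direction $(1,\ldots,1)$ first, and by Fourier inversion. This gives
$$\Gamma(\tau)Z=C\int_{-\infty}^\infty\prod_i\Gamma(\alpha_i+{\rm i}t)\,\Gamma(\alpha_i'-{\rm i}t)\,{\rm d}t,$$
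where $C$ does not depend on $\alpha,\alpha'$. Raising $\alpha_1'$ by one shows that $\tau Eq_1$ is the average of $\alpha_1'-{\rm i}t$ with respect to this complex integrand.

Take $\alpha_i=\delta b_i$ and $\alpha_i'=\delta$, with $b_1,\ldots,b_N>0$ fixed. The prior mean does not depend on $\delta$, and $\tau=\delta(\sum b_i+N)$. Substitute $t=\delta s$ and write $z={\rm i}s$. Up to a factor free of $s$, the integrand is
$$g(z)\,Ee^{\delta zW_\delta},\qquad g(z)=(1-z)^{-N}\prod_i(b_i+z)^{-1}.$$
Here $W_\delta=\sum\log T_i-\sum\log T_i'$, for independent gamma variables $T_i,T_i'$ with shapes $1+\delta b_i$ and $1+\delta$. Put $\zeta=\pi^2/6$. Then $EW_\delta=\delta\zeta(\sum b_i-N)+O(\delta^2)$, $EW_\delta^2=2N\zeta+O(\delta)$, and $E|W_\delta|^3$ is bounded. Uniformly in $s$,
$$Ee^{\delta zW_\delta}=1+\delta^2\zeta\left[\left(\textstyle\sum b_i-N\right)z+Nz^2\right]+O\left(\delta^3(1+|s|^3)\right).$$
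Write $\langle f\rangle=\int fg\,{\rm d}s/\int g\,{\rm d}s$. The denominator is positive, being a positive multiple of the density at zero of a difference of sums of exponential variables. Since $|g|=O(|s|^{-8})$, we may integrate the expansion to get
\begin{equation}
\label{q1}
\left(\textstyle\sum b_i+N\right)Eq_1=1-\langle z\rangle-\delta^2\zeta K+O(\delta^3),
\end{equation}
where
$$K=\left(\textstyle\sum b_i-N\right)\left(\langle z^2\rangle-\langle z\rangle^2\right)+N\left(\langle z^3\rangle-\langle z\rangle\langle z^2\rangle\right).$$
These averages are real, by the symmetry $s\mapsto-s$.

Let $b_1=b_2=1$ and $b_3=\cdots=b_N=b$, and let $b\to\infty$. By dominated convergence, the averages tend to those for the weight $(1+z)^{-2}(1-z)^{-N}$. The residue at $z=-1$ shows that for this weight $\langle f\rangle=f(-1)+2f'(-1)/N$, for polynomials $f$ of degree at most three. In particular $\langle z^2\rangle-\langle z\rangle^2\to-4/N^2$, and so $K\to-\infty$. Fix $b$ with $K<0$. By (\ref{phi}) and (\ref{q1}), $E\phi(\mu)$ is larger at $2\delta$ than at $\delta$ when $\delta$ is small.
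\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglin}]
Part 1. If the generators are disjoint, the model is a product of multinomials, and Theorem~\ref{thm:bin} applies. Conversely, if the model is monotone, then $P$ and all its faces are products of simplices. A product of simplices with $n_i\geq2$ vertices has $\prod n_i$ vertices and dimension $\sum(n_i-1)$.

The polytope of $\mathcal N_k$ has $2^k$ vertices and dimension $2^k-2$. A product of simplices with $2^k$ vertices has dimension $2^k-1$ or at most $2^{k-1}$. So the model is decomposable, by Lemma~\ref{lem:minor}. If two generators met, the graph would contain an induced path on three variables. Restricting to this path gives a face with eight vertices and dimension five, which is excluded by the same count.

Part 2. By Section~5, if the priors decrease in the convex order, then so do the priors of every face family. Necessity therefore follows from Lemmas~\ref{lem:minor} and~\ref{lem:nok}.

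For a decomposable model, the $(m,\tau)$ prior is the hyper Dirichlet law of Dawid and Lauritzen (1993); see Massam, Liu and Dobra (2009). Explicitly, take a perfect ordering of the cliques. For each clique and each value of its separator, consider the conditional distribution of the remaining variables of the clique. These probability vectors are independent Dirichlet vectors with parameters proportional to $\tau$, and each cell probability is a product of entries from distinct vectors. Apply Lemma~\ref{lem:dir} independently to each vector. This couples $\mu$ under weight $\tau$ with $\tilde\mu$ under weight $c\tau$ so that $E[\mu\,|\,\tilde\mu]=\tilde\mu$. Jensen's inequality gives $E\phi(\tilde\mu)\leq E\phi(\mu)$.
\end{proof}

\section{Discussion}
The classification of monotone families is complete for binary statistics, but not beyond them. We do not know whether the conditions of Theorem~\ref{thm:nec} are sufficient for counting measure on the vertices of a pentagon, or of a quadrilateral other than a parallelogram. For continuous families, such as the normal with unknown mean and variance, Theorem~\ref{thm:dim} applies but does not decide exact monotonicity.

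The counterexamples in Theorem~\ref{thm:dim}, Corollary~\ref{cor:index} and Proposition~\ref{prop:weights} are scalar. Proposition~\ref{prop:simple} uses payoff vectors that change direction between stages, and the gain it exhibits is of order $\epsilon^2$. It is open whether decomposable models satisfy the principle for all scalar payoffs. Finally, Berry's (1972) conjecture on the first pull in the finite-horizon Bernoulli bandit concerns $d=1$, and our results do not settle it.

\end{document}
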